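# Data assimilation from fast streams with optimal performance guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies stochastic optimization with a convex–concave cost when samples of an unknown distribution on $\mathbb R^m$ arrive faster than the cost can be evaluated. At every time we seek a decision and a certificate, that is, an upper bound on its expected cost. Li and Martínez obtain certificates within about $n^{-1/\max\{2,m\}}$ of the optimal value after $n$ samples, provided that a robust program can be solved between arrivals. We remove this condition. With $n^\gamma$ cost evaluations by time $n$, for any $\gamma\in(0,1]$, our algorithm posts certificates that, with high probability, hold at all times and exceed the optimal value by $O(\sqrt{\log\log n/n})+\tilde O(n^{-\gamma(1/2+2/m)})$. For $\gamma>m/(m+4)$, the excess is almost surely at most $(2\sigma_\star+o(1))\sqrt{2\log\log n/n}$, where $\sigma_\star$ is the largest standard deviation of the cost at an optimal decision. We prove that the exponent, the threshold $m/(m+4)$ and the factor $2$ cannot be improved.

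## I. Introduction

In real-time decision making, recording a sample is often much cheaper than using it. A price or a sensor reading is available at once, while one evaluation of the cost may require a simulation or the solution of another optimization problem. Data then accumulate faster than they can be processed. One can discard most samples, or merge them into clusters, but either choice may weaken the guarantee attached to the decision. This work determines how many evaluations are needed to keep the full statistical value of the stream, and how good a guarantee remains possible with fewer.

*Literature Review.* Li and Martínez [1] assimilate streaming data through Wasserstein distributionally robust optimization [2]. Their main result, on the finite convergence of the OnDA Algorithm, concerns costs that are convex in the decision, and differentiable and locally strongly concave in the uncertainty. With confidence $1-\beta_n$, the $n$th certificate is valid. With the same confidence, it exceeds the optimal value by at most two tolerances plus a term of order $(\log(1/\beta_n)/n)^{1/\max\{2,m\}}$. The stream must be slow enough for each robust program to be solved before the next arrival. As written, the algorithm computes at least order $n^2$ gradients by time $n$.

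Later work obtains robust guarantees with radii of order $n^{-1/2}$, up to logarithms, for a fixed sample size and a program over all the samples [3], [4]. For streams, Wang and Stellato [5] cluster the data and bound the regret up to a gap set by the clustering. Chen, Fattahi and Shafiee [6] solve one worst-case problem per sample. For balls of order one, they approach the robust optimum of a fixed radius at the rate $\tilde O(n^{-1/\max\{2,m\}})$. Stochastic approximation also yields certificates, at a fixed horizon [7] or uniformly in time [8], [9]. These need no concavity, but for general convex costs their accuracy after $T$ gradient evaluations is of order $T^{-1/2}$ at best. Asymptotic fixed-sample intervals governed by the variance at the optimum are given in [10].

Regularity in the data can save evaluations. Jadbabaie, Makur and Shah [11] interpolate the gradients of strongly convex costs. The method of [12] reuses gradients to reach the root-mean-square rate $T^{-1/2-1/m}$ of Lipschitz integration. Both assume regularity of the gradient in the data, which we do not. The exponent $1/2+2/m$ comes from numerical integration. It is due to Bakhvalov [13] for twice differentiable functions, and to Katscher, Novak and Petras [14] for a convex function on the cube with Lebesgue measure.

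*Statement of Contributions.* We propose the Fast-Stream Assimilation Algorithm (FaSA Algorithm). Theorem VII.1 improves the main theorem of [1] in four ways:

1. The stream may be polynomially faster than the cost evaluations.
2. The statistical error is of order $\sqrt{\log\log n/n}$ in every dimension, with an explicit leading constant.
3. One event of probability $1-\beta$ covers all times.
4. Gradients, differentiability and strong concavity are not needed.

To our knowledge, no earlier method certifies decisions for this class at the statistical rate with a vanishing number of evaluations per sample. Section VIII gives matching lower bounds, up to logarithmic factors in the number of evaluations.

Section IV designs the certificate by progressive validation [15]. Section V computes the required averages from a table of a regularized conjugate of the cost, corrected by a control variate as in [13]. The table is a functional version of the polytope approximations of Dudley [16] and of Bronshtein and Ivanov [17], and it works for any placement of the data. Section VI finds decisions from these inexact averages. Section VII spreads the work over the stream, using a union bound over nearly geometric epochs as in the theory of confidence sequences [18]. All proofs are in the Appendix.

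## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B_k$ for the closed unit ball of $\mathbb R^k$, and $e_i$ for the coordinate vectors. The joint law of the data and of the algorithm's independent random choices is $\mathbf P$. Sample variances of $s$ numbers use the divisor $s-1$. The notation $\tilde O$ hides logarithmic factors.

Besides Hoeffding's inequality, we use two concentration results.

**Theorem II.1 (Martingale concentration [19]).** *Let $D_1,\dots,D_n$ be martingale differences with $|D_k|\le U$, and let $\langle D\rangle$ be the sum of their conditional variances. For all $v,y>0$,*
$$\mathbf P\Big(\Big|\sum_kD_k\Big|>\sqrt{2vy}+Uy,\ \ \langle D\rangle\le v\Big)\le2e^{-y}.$$

**Theorem II.2 (Sample standard deviation [20, Theorem 10]).** *Let $S$ be the sample standard deviation of $s\ge2$ iid variables in $[-V,V]$ with standard deviation $\sigma$. For all $y>0$,*
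$$\mathbf P\big(|S-\sigma|>2V\sqrt{2y/(s-1)}\big)\le2e^{-y}.$$

## III. Problem Description

Let $\xi_1,\xi_2,\dots$ be iid copies of a random vector $\xi\in\mathbb R^m$ with unknown law $\mathbb P$. Consider
$$J^\star:=\inf_{x\in X}F(x),\qquad F(x):=\mathbb E[f(x,\xi)],\qquad X:=MB_d.\tag{P}$$
This is the unconstrained problem of [1] whenever $M$ bounds the norm of a minimizer. A bound of this kind also enters the step sizes of [1].

**Assumption III.1 (Light tails).** There are known $a>0$ and $b\ge1$ such that $\mathbb E\exp(\|\xi\|^a)\le b$.

**Assumption III.2 (Convex–concave cost).** The function $f:\mathbb R^d\times\mathbb R^m\to\mathbb R$ is convex in its first argument and concave in its second.

**Assumption III.3 (Polynomial growth).** There are $K\ge1$ and $p\ge0$ such that $|f(x,z)|\le K(1+\|z\|)^p$ for all $z$ and all $\|x\|\le2\sqrt dM$.

The first two assumptions make $F$ well defined in $[-\infty,\infty)$, and they suffice for the certificates to be valid. The third is used only to show that the certificates are low, and the algorithm does not know $K$ or $p$. By convexity in $x$, it holds as soon as each $f(x,\cdot)$ grows polynomially. This covers costs that are Lipschitz in $\xi$, as used in the proof of the certificate bound of [1], and quadratic costs.

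Let $\sigma(x)$ be the standard deviation of $f(x,\xi)$. Under all three assumptions, $F$ and $\sigma$ are continuous on $X$, and we set
$$X^\star:=\operatorname*{argmin}_{x\in X}F(x),\qquad\sigma_\star:=\max_{x\in X^\star}\sigma(x).$$

### A. Motivating Example in Two-Stage Planning

Let $Y$ be a polytope, $A_1,A_2$ matrices and $r$ a vector, and take
$$f(x,z)=\min_{y\in Y}\ \langle z,y\rangle+\|A_1x+A_2y-r\|_1.$$
Here $x$ is a plan, $z$ is a vector of prices and $y$ is a corrective purchase. Each evaluation is a linear program. The cost satisfies Assumptions III.2 and III.3, but it is piecewise linear in $z$ and so falls outside the theorem of [1]. With $m=4$ prices, our results show that slightly more than $\sqrt n$ linear programs suffice to exploit $n$ samples.

### B. Computational Model and Algorithm Goal

The $n$th time period lies between the arrivals of $\xi_n$ and $\xi_{n+1}$. Fix $\gamma\in(0,1]$. In this period the algorithm may evaluate $f$ at
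$$\lfloor(n+1)^\gamma\rfloor-\lfloor n^\gamma\rfloor\in\{0,1\}\tag{1}$$
points of its choice. Thus fewer than $n^\gamma$ evaluations precede the $n$th arrival, and unused ones cannot be saved. Operations that do not involve $f$ (real arithmetic, memory access and random draws) are counted separately.

When $\xi_n$ arrives, the algorithm posts a decision $x_n\in X$ and a certificate $J_n\in\mathbb R\cup\{+\infty\}$. Given $\beta\in(0,1)$, we require the *performance guarantee*
$$\mathbf P\big(F(x_n)\le J_n\text{ for all }n\big)\ge1-\beta.\tag{2}$$
Subject to (1) and (2), the goal is to make $J_n-J^\star$ small.

In the upper bounds, $C$ denotes a constant that depends only on $a,b,K,p,\gamma,d,m$, and $c$ an exponent that depends only on $p/a$. Both may change from line to line. The constants $c_1,c_2,c_3$ depend only on $d,m$ and can be computed from the proofs.

## IV. Certificate Design

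Sections IV–VI describe one *run*. A run receives samples $\xi_1,\dots,\xi_N$, a budget of $T\le N$ evaluations, and a failure level $\alpha\in(0,1)$. Set
$$\ell:=\log\frac4\alpha,\quad\Lambda:=\ell+3\log N,\quad I:=\lceil\ell\rceil,\quad s:=\Big\lfloor\frac N{I+1}\Big\rfloor,\quad R:=(\log b+4\log N)^{1/a}.$$
We assume $s\ge2$, which Section VI enforces. Then $N\ge6$ and $R\ge1$.

Let $z_k:=\xi_k$ if $\|\xi_k\|\le R$, and $z_k:=0$ otherwise. Denote the mean and standard deviation of $f(x,z_1)$ by $F_R(x)$ and $\sigma_R(x)$. With $(2d+1)(2m+1)$ evaluations, we compute the deterministic number
$$V:=1+3\max\big\{|f(x,z)|:\ x\in\{0,\pm\sqrt dMe_i\}_{i\le d},\ z\in\{0,\pm2\sqrt mRe_j\}_{j\le m}\big\}.$$

**Lemma IV.1 (Effect of truncation).** *Under Assumptions III.1 and III.2, we have $|f|\le V$ on $X\times2RB_m$, and*
$$F\le F_R+\tau\ \text{ on }X,\qquad\tau:=2\sqrt b\,(2/a)^{1/a}V/N^2.$$
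*If Assumption III.3 also holds, then $V\le C\Lambda^{p/a}$ and $|F-F_R|+|\sigma-\sigma_R|\le C/N$ on $X$.*

For $i=0,\dots,I$, let block $i$ consist of $z_{is+1},\dots,z_{(i+1)s}$. For $i=1,\dots,I$, let $x^{(i)}\in X$ be a decision that depends on the data only through blocks $0,\dots,i-1$. Let $\mu_i$ and $S_i$ be the sample mean and standard deviation of $f(x^{(i)},\cdot)$ over block $i$.

Computing these exactly is too expensive. We use estimates $\hat\mu_i$ and $\hat S_i\ge0$, intended to satisfy
$$|\hat\mu_i-\mu_i|\le\eta,\qquad|\hat S_i-S_i|\le\delta,\qquad i=1,\dots,I,\tag{3}$$
for deterministic tolerances $\eta$ and $\delta$. For integers $t\ge1$, define
$$y_t:=\ell+\log(t(t+1)),\qquad W_t:=\frac t\ell\sqrt{\frac{2y_t}{Is}}+\frac{2Vy_t}{Is}.$$
Put $\kappa:=\delta+2V\sqrt{2\Lambda/(s-1)}$ and $\hat t:=\lceil\ell(\max_i\hat S_i+\kappa)\rceil$. The decision and certificate of the run are
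$$\bar x:=\frac1I\sum_{i=1}^Ix^{(i)},\qquad J:=\frac1I\sum_{i=1}^I\hat\mu_i+W_{\hat t}+\eta+\tau.\tag{4}$$

**Lemma IV.2 (Certificate from inexact averages).** *Under Assumptions III.1 and III.2, there is an event of probability at least $1-2e^{-\ell}-2Ie^{-\Lambda}$ on which (3) implies*
$$F(\bar x)\le J\le\frac1I\sum_{i=1}^IF_R(x^{(i)})+2W_{\hat t}+2\eta+\tau$$
*and $\hat t\le\ell\big(\max_i\sigma_R(x^{(i)})+2\kappa\big)+1$.*

## V. Certificate Generation Algorithm

This section obtains (3) with far fewer evaluations than data points. We first need a way to minimize a convex function from inexact values. That this is possible goes back to Nemirovski and Yudin [21]. The Appendix describes and analyzes the version we use.

**Lemma V.1 (Minimization from inexact values).** *Let $\phi$ be continuous and convex on a Euclidean ball in $\mathbb R^k$, where $k\le\max\{d,m\}$, and let $|\phi|\le U$. Suppose that each query returns the value of $\phi$ with an arbitrary error of size at most $\epsilon\ge0$. Given $U$, $\epsilon$ and $\Lambda\ge1$, the Ellipsoid Algorithm of the Appendix uses at most $c_1\Lambda$ queries and $O(\Lambda)$ operations. With probability at least $1-e^{-\Lambda}$, its output $y$ satisfies*
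$$\phi(y)\le\min\phi+c_1\Lambda(\epsilon+Ue^{-\Lambda}).$$

### A. The C-Avg Algorithm

Fix $x\in X$ and let $h(u):=f(x,Ru)/V$. Then $h$ is concave and $|h|\le1$ on $2B_m$. Interpolating $h$ on a grid gives only first-order accuracy near its kinks, and all the data may lie there. We therefore tabulate the convex function
$$\Phi(w):=\max_{y\in B_m}H_w(y),\qquad H_w(y):=\langle w,y\rangle+h(y)-\tfrac12\|y\|^2.$$

**Lemma V.2 (Recovery from a conjugate table).** *For every $u\in B_m$,*
$$h(u)=\min_{w\in3B_m}\big\{\Phi(w)-\langle w,u\rangle+\tfrac12\|u\|^2\big\}.\tag{5}$$
*Moreover, if $y_v\in B_m$ satisfies $H_v(y_v)\ge\Phi(v)-\epsilon$, then for all $w$,*
$$0\le\Phi(w)-H_w(y_v)\le2\epsilon+\|w-v\|^2.\tag{6}$$

By (6), a grid in $w$ gives second-order accuracy everywhere. By (5), we can then recover $h$ at any data point without evaluating $f$. This leads to the Conjugate Averaging Algorithm (C-Avg Algorithm).

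> **C-Avg Algorithm.** Input: $x\in X$, points $Ru_1,\dots,Ru_{n'}\in RB_m$, and an integer $Q\ge1$.
>
> 1. Divide $[-3,3]^m$ into $q^m$ equal cubes, where $q:=\lfloor Q^{1/m}\rfloor$. For each center $v$, apply the Ellipsoid Algorithm to $-H_v$ on $B_m$. Store its output $y_v$ and the value $h(y_v)$.
> 2. For each $k$, apply the Ellipsoid Algorithm to (5) with $u=u_k$. In every query, replace $\Phi(w)$ by $H_w(y_v)$, where $v$ is a center nearest to $w$. Let $\hat h_k$ be the approximate value at the output.
> 3. Draw $k_1,\dots,k_Q$ independently and uniformly from $\{1,\dots,n'\}$, and evaluate $h$ at the corresponding points.
> 4. Return the sample standard deviation $\hat S$ of $V\hat h_1,\dots,V\hat h_{n'}$, and
> $$\hat\mu:=\frac V{n'}\sum_{k=1}^{n'}\hat h_k+\frac VQ\sum_{l=1}^Q\big(h(u_{k_l})-\hat h_{k_l}\big).$$

The parameters $U$ and $\epsilon$ for Steps 1 and 2 are given in the proof of the next theorem.

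### B. Accuracy Analysis of the C-Avg Algorithm

**Theorem V.1 (Accuracy of the C-Avg Algorithm).** *Let $2\le n'\le N$ and $1\le Q\le N$. The C-Avg Algorithm uses at most $c_2\Lambda Q$ evaluations of $f$ and $O(\Lambda N)$ other operations. For every input, with probability at least $1-(2N+2)e^{-\Lambda}$, it returns the sample standard deviation and the sample mean of $f(x,Ru_1),\dots,f(x,Ru_{n'})$ with respective errors at most*
$$\delta:=c_2V\Lambda^2Q^{-2/m},\qquad\eta:=\delta\sqrt{\Lambda/Q}.\tag{7}$$

From now on, $\delta$ and $\eta$ take the values (7).

## VI. Sub-optimal Decisions with Guarantees

For $i=1,\dots,I$, we obtain $x^{(i)}$ by applying the Ellipsoid Algorithm on $X$ to
$$\hat F_i(x):=\frac1{is}\sum_{k=1}^{is}f(x,z_k),$$
with $U=V$ and $\epsilon=\eta$. The C-Avg Algorithm answers each query. One further call, at $x^{(i)}$ and on block $i$, gives $\hat\mu_i$ and $\hat S_i$. The run then returns (4).

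The total number of evaluations is at most
$$(2d+1)(2m+1)+I(c_1\Lambda+1)c_2\Lambda Q\le c_3\Lambda^3Q$$
for some $c_3\ge6$. We therefore set $Q:=\lfloor T/(c_3\Lambda^3)\rfloor$. If $Q=0$, the run makes no evaluation and returns $(0,+\infty)$. If $Q\ge1$, then $N\ge T\ge6\Lambda\ge2(I+1)$, so $s\ge2$.

**Lemma VI.1 (Local empirical deviations).** *Let Assumptions III.1–III.3 hold, and put $\Delta_i:=\hat F_i-F_R$. With probability at least $1-e^{-\ell}$, for all $1\le i\le I$ and $x,x'\in X$,*
$$|\Delta_i(x)-\Delta_i(x')|\le Cr_i\sqrt{\|x-x'\|/M},\qquad r_i:=\sqrt{\frac\ell{is}}+\frac{\Lambda^{p/a}\ell}s.$$

**Theorem VI.1 (Performance of one run).** *Under Assumptions III.1 and III.2, a run uses at most $T$ evaluations and $O(\Lambda^3N)$ other operations, and $\mathbf P(F(\bar x)\le J)\ge1-\alpha$.*

*Suppose also that Assumption III.3 holds and that $Q\ge1$. Define*
$$\bar\sigma:=\max_i\sigma(x^{(i)}),\qquad\bar\rho:=\max_i\frac{\operatorname{dist}(x^{(i)},X^\star)}M,\qquad\mathcal E:=C\Lambda^c\big(T^{-1/2-2/m}+N^{-1}\big).$$
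*Then, with probability at least $1-\alpha$, we have $F(\bar x)\le J$ together with*
$$J-J^\star\le2\Big(\bar\sigma+\frac1\ell\Big)\sqrt{\frac{2\ell+4\log(C\ell)}{Is}}+C\sqrt{\frac{\bar\rho\,\ell}N}+\mathcal E\le C\sqrt{\frac\ell N}+\mathcal E\tag{8}$$
*and*
$$\max_iF(x^{(i)})-J^\star\le C\ell/\sqrt N+\mathcal E.\tag{9}$$

The three terms in (8) come from validating the decisions, learning them, and computing inexactly. Once (9) forces the decisions toward $X^\star$, the second term is $o(\sqrt{\ell/N})$. This is why the dimensions do not enter the leading constant below.

## VII. Data Assimilation via the FaSA Algorithm

We start a new run at each of the times
$$n_1:=1,\qquad n_{j+1}:=n_j+\big\lceil n_j/\log(j+2)\big\rceil.$$
These times are dense enough for the posted run to use almost all the available data. They are also sparse enough for the union bound to cost only $(1+o(1))\log\log n$.

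> **FaSA Algorithm.** Post $(x_1,J_1):=(0,+\infty)$. For $j=1,2,\dots$:
>
> 1. When $\xi_{n_j}$ arrives, start a run with $N=n_j$,
> $$T=T_j:=\lfloor n_{j+1}^\gamma\rfloor-\lfloor n_j^\gamma\rfloor,\qquad\alpha=\alpha_j:=\frac\beta{3(j+1)\log^2(j+1)}.$$
> 2. Execute it during periods $n_j,\dots,n_{j+1}-1$, and store the new samples.
> 3. Post its output as $(x_n,J_n)$ for $n_{j+1}\le n<n_{j+2}$.

Write $L_n:=\log(en/\beta)$ and, for $n\ge3$, $\omega_n:=\sqrt{2\log\log n/n}$. The following is our main result.

**Theorem VII.1 (Convergence of the FaSA Algorithm).** *Let $\gamma\in(0,1]$ and $\beta\in(0,1)$, and let Assumptions III.1 and III.2 hold. The FaSA Algorithm respects the budget (1) and performs $O(nL_n^4)$ other operations up to time $n$. Furthermore:*

1. *The guarantee (2) holds. In addition, almost surely $F(x_n)\le J_n$ for all sufficiently large $n$.*

2. *Under Assumption III.3, with probability at least $1-\beta$, simultaneously for all $n$ with $n^\gamma\ge CL_n^c$,*
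$$F(x_n)\le J_n\le J^\star+C\sqrt{\frac{\log\log n+\log(1/\beta)}n}+CL_n^c\,n^{-\gamma(1/2+2/m)}.\tag{10}$$

3. *Under Assumption III.3, if $\gamma>m/(m+4)$, then almost surely*
$$\limsup_{n\to\infty}\frac{J_n-J^\star}{\omega_n}\le2\sigma_\star.\tag{11}$$

Theorem VII.1 replaces the slow-streaming hypothesis of [1] by an explicit trade-off between data and computation. Above the threshold $m/(m+4)$, the limit on evaluations leaves no trace in the leading term.

**Remark VII.1 (Termination).** Fix $\beta$ and a tolerance $\epsilon$. For $\gamma>m/(m+4)$, the bound (10) gives $J_n\le J^\star+\epsilon$ from a time $n_0=O(\epsilon^{-2}\log\log(1/\epsilon))$ onward. For $\gamma=m/(m+4)$, this accuracy takes $\tilde O(\epsilon^{-2})$ samples and $\tilde O(\epsilon^{-2m/(m+4)})$ evaluations. The bound of [1] needs at least order $\epsilon^{-\max\{2,m\}}$ samples, and the bounds for stochastic approximation need order $\epsilon^{-2}$ evaluations. The time after which the guarantee holds almost surely comes from the Borel–Cantelli lemma, in [1] as here, and is therefore random.

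**Remark VII.2 (Scope).** Like the OnDA Algorithm, the FaSA Algorithm stores the samples and evaluates $f$ away from them. It certifies the posted decision under $\mathbb P$, which is what the main theorem of [1] asserts. Unlike a Wasserstein ball, it does not certify all other decisions or protect against a change of distribution. The constants in (10) depend on $d$ and $m$, and we have not optimized them.

## VIII. Optimality of the Guarantees

We first show that the last term of (10) is necessary up to logarithms. The proof adapts the random bump construction of [13].

**Theorem VIII.1 (Necessary number of evaluations).** *Let $M=2$ and let $\mathbb P$ be uniform on $[0,1]^m$. There is $c_0=c_0(m)>0$ with the following property. Consider any randomized algorithm that knows $\mathbb P$, makes at most $T$ queries for the value and gradient of $f$, where $T\ge1$, and outputs $\hat x\in X$. Then there is a cost satisfying Assumptions III.2 and III.3, with $K=18d$ and $p=2$, such that*
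$$\mathbf P\big(F(\hat x)-J^\star\ge c_0T^{-1/2-2/m}\big)\ge1/3.$$
*This cost is smooth in $z$, and the eigenvalues of $\nabla_z^2f$ lie in $[-7/2,-1/2]$.*

Consequently, for each $n$ and each algorithm obeying (1) and (2), some such cost has $J_n-J^\star\ge c_0n^{-\gamma(1/2+2/m)}$ with probability at least $1/3-\beta$. For $\beta<1/3$ and $\gamma<m/(m+4)$, no algorithm attains the statistical rate uniformly over this class.

That sequential inference must pay an iterated logarithm is classical [22]. The next result identifies the constant for certificates.

**Theorem VIII.2 (Sharpness of the leading constant).** *Let $\sigma>0$ and $f(x,z)=\|x\|^2+\sigma\langle z,e_1\rangle$. For $\theta\in[0,1]$, let $\mathbb P_\theta$ be Gaussian with mean $\theta e_1$ and identity covariance, so that $J^\star=\sigma\theta$ and $\sigma_\star=\sigma$. Suppose that an algorithm with unlimited computation satisfies (2) for every $\theta\in[0,1]$. Then, for almost every $\theta\in[0,1]$, with probability at least $1-\beta$,*
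$$\limsup_{n\to\infty}\frac{J_n-J^\star}{\omega_n}\ge2\sigma_\star.$$

These distributions satisfy Assumption III.1 with $a=1$ and a common $b$. Hence no amount of computation can lower the factor $2$ in (11).

## IX. Conclusions

We have given an assimilation algorithm for convex–concave costs whose certificates hold at all times, even when data arrive polynomially faster than the cost can be evaluated. Up to logarithmic factors, $n^{m/(m+4)}$ evaluations are necessary and sufficient to certify a decision at the accuracy allowed by $n$ samples. With any larger power of $n$, the algorithm attains the best possible leading constant. The exact logarithmic factors at the threshold remain open, as does the memory needed to attain that constant.

## Appendix

We first describe the numerical method behind Lemma V.1. It combines shallow cuts [21], [23] with finite differences at a random point, an idea used in [24].

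### Ellipsoid Algorithm with inexact values

After rescaling, the domain is $B_k$ and $U=1$. If $\epsilon>1$, return any point. Otherwise replace $\epsilon$ by $\max\{\epsilon,e^{-\Lambda}\}$.

We use the following shallow cut [23, Ch. 3]. For a unit vector $e$, the set $\{v\in B_k:\langle e,v\rangle\le1/(2k)\}$ lies in the ellipsoid with center $-e/(2k+2)$, semi-axis $1-1/(2k+2)$ along $e$, and remaining semi-axes $\sqrt{(k^2-1/4)/(k^2-1)}$ if $k\ge2$. Its volume is at most $e^{-1/(16k)}\operatorname{vol}(B_k)$.

The algorithm maintains an ellipsoid $E=y_0+AB_k$, initially $B_k$. To *cut with normal $D$* is to apply this construction in the coordinates $v\mapsto y_0+Av$, with $e=D/\|D\|$, or with $e=e_1$ if $D=0$. Set
$$\vartheta:=\frac1{8k},\qquad G:=\lceil64k^2\Lambda\rceil,\qquad\lambda:=\frac1{4k^{3/2}(G+1)}.$$

> **Ellipsoid Algorithm.** Repeat $\lceil100k^2\Lambda\rceil$ times:
>
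> 1. Draw $u$ uniformly from $\lambda\{1,\dots,G\}^k$. The points $u$ and $u\pm\lambda e_i$ have norm at most $1/(4k)$.
> 2. If one of them, $u'$, has $y':=y_0+Au'\notin B_k$, cut with normal $A^\top y'$ and end the round.
> 3. Otherwise query $\psi(v):=\phi(y_0+Av)$ at these points, with answers $\tilde\psi$. Put $\tilde D_i^+:=\tilde\psi(u+\lambda e_i)-\tilde\psi(u)$ and $\tilde D_i^-:=\tilde\psi(u)-\tilde\psi(u-\lambda e_i)$.
> 4. If $\tilde D_i^+-\tilde D_i^-\le\vartheta|\tilde D_i^+|+6\epsilon$ for every $i$, cut with normal $D:=(\tilde D_i^+)_{i\le k}$.
>
> Return the queried point of $B_k$ with the smallest answer.

## Proofs

### Lemma IV.1

Let $V_0:=(V-1)/3$. Let $\mathcal X$ and $\mathcal Z$ be the two finite sets in the definition of $V$. Their convex hulls contain $X$ and $2RB_m$, respectively. Fix $x\in X$ and $z\in2RB_m$.

For $x'\in\mathcal X$, concavity gives $f(x',-z)\ge-V_0$, and hence $f(x',z)\le2f(x',0)-f(x',-z)\le3V_0$. Convexity then gives $f(x,z)\le3V_0$. Likewise, $f(x,z')\ge2f(0,z')-f(-x,z')\ge-3V_0$ for $z'\in\mathcal Z$, and concavity gives $f(x,z)\ge-3V_0$.

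For $\|z\|>R$, concavity along the ray through $z$ yields
$$f(x,z)-f(x,0)\le\frac{\|z\|}R\big(f(x,Rz/\|z\|)-f(x,0)\big)\le2V\|z\|.$$
Markov's inequality gives $\mathbb P(\|\xi\|>R)\le N^{-4}$. Since $t^2\le(2/a)^{2/a}e^{t^a}$ for $t\ge0$, we also have $\mathbb E\|\xi\|^2\le b(2/a)^{2/a}$. The Cauchy–Schwarz inequality now gives $F(x)-F_R(x)\le\tau$.

Under Assumption III.3, the bound on $V$ follows from the definition of $R$. All moments of $\|\xi\|$ are bounded in terms of $a$ and $b$, so
$$\|f(x,\xi_1)-f(x,z_1)\|_{L^2}\le\big\|2K(1+\|\xi\|)^p\big\|_{L^4}\,\mathbb P(\|\xi\|>R)^{1/4}\le C/N.$$
This bounds both $|F-F_R|$ and $|\sigma-\sigma_R|$. ∎

### Lemma IV.2

Condition on the algorithm's random choices, which are independent of the data. For $z_k$ in block $i\ge1$, put $D_k:=F_R(x^{(i)})-f(x^{(i)},z_k)$. These are martingale differences with $|D_k|\le2V$ and $\langle D\rangle=s\sum_i\sigma_R(x^{(i)})^2$.

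Apply Theorem II.1 with $v=Is(t/\ell)^2$ and $y=y_t$ for each $t\ge1$. Since $\sum_te^{-y_t}=e^{-\ell}$, outside an event of probability $2e^{-\ell}$ we have, for all $t$,
$$\max_i\sigma_R(x^{(i)})\le\frac t\ell\quad\Longrightarrow\quad\Big|\frac1I\sum_i\big(F_R(x^{(i)})-\mu_i\big)\Big|\le W_t.\tag{12}$$
Next apply Theorem II.2 to each block, conditionally on the earlier ones. Outside an event of probability $2Ie^{-\Lambda}$, we have $|S_i-\sigma_R(x^{(i)})|\le\kappa-\delta$ for all $i$.

Suppose that both conclusions hold, together with (3). Then $|\hat S_i-\sigma_R(x^{(i)})|\le\kappa$. This gives the stated bound on $\hat t$, and shows that the premise of (12) holds for $t=\hat t$. By (3), (4) and (12),
$$\tau\le J-\frac1I\sum_iF_R(x^{(i)})\le2W_{\hat t}+2\eta+\tau.$$
Finally, convexity and Lemma IV.1 give $F(\bar x)\le\frac1I\sum_iF_R(x^{(i)})+\tau\le J$. ∎

### Lemma V.1

The counts of queries and operations are immediate. We work in the normalization above, so $|\phi|\le1$ and $e^{-\Lambda}\le\epsilon\le1$.

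*Step 1) Each round makes a cut with conditional probability at least $1/2$.* Let $D_i^\pm$ be the exact versions of $\tilde D_i^\pm$. Call $u$ *bad for $i$* if $u$ and $u\pm\lambda e_i$ are mapped into $B_k$ and
$$D_i^+-D_i^->\vartheta|D_i^+|+\epsilon.$$
We have $|\tilde D_i^\pm-D_i^\pm|\le2\epsilon$. Hence, if $u$ is bad for no $i$, either line 2 makes a cut or the test in line 4 succeeds.

Define the increasing function $\Psi(t):=\int_0^t(\vartheta|r|+\epsilon)^{-1}dr$. At a bad point, let $w:=\vartheta|D_i^+|+\epsilon$. The interval $[D_i^+-w,D_i^+]$ lies in $[D_i^-,D_i^+]$, and on it $\vartheta|r|+\epsilon\le2w$. Therefore $\Psi(D_i^+)-\Psi(D_i^-)\ge1/2$.

On a grid line in direction $e_i$, the points mapped into $B_k$ are consecutive. By convexity, the successive differences of $\psi$ at these points are nondecreasing, and they lie in $[-2,2]$. Since
$$\Psi(2)-\Psi(-2)=16k\log\Big(1+\frac1{4k\epsilon}\Big)\le16k\Lambda,$$
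the line contains at most $32k\Lambda$ points that are bad for $i$. So $u$ is bad for some $i$ with probability at most $32k^2\Lambda/G\le1/2$.

*Step 2) No cut removes a point much better than all queried points.* A cut in line 2 removes no point of the domain. Indeed, if $y=y_0+Av\in B_k$, then $\langle y',y\rangle\le\langle y',y'\rangle$, so
$$\langle A^\top y',v\rangle\le\langle A^\top y',u'\rangle\le\|A^\top y'\|/(4k).$$

Now consider a cut in line 4. The point $u$ is interior to the domain of $\psi$, so $\psi$ has a subgradient $g$ there, and $D_i^-\le\lambda g_i\le D_i^+$. The test gives $|\lambda g_i-\tilde D_i^+|\le\vartheta|\tilde D_i^+|+8\epsilon$, and hence
$$\|\lambda g-D\|\le\vartheta\|D\|+8\sqrt k\,\epsilon.$$
A removed point $v$ of the domain satisfies $\langle D,v-u\rangle\ge\|D\|/(4k)$ and $\|v-u\|\le2$. Therefore
$$\lambda\big(\psi(v)-\psi(u)\big)\ge\frac{\|D\|}{4k}-2\big(\vartheta\|D\|+8\sqrt k\,\epsilon\big)=-16\sqrt k\,\epsilon.$$

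*Step 3) A nearly optimal point is removed.* Let $y^\star$ minimize $\phi$. The ball $(1-\epsilon)y^\star+\epsilon B_k$ lies in $B_k$ and has volume at least $e^{-k\Lambda}\operatorname{vol}(B_k)$. On it, $\phi\le\min\phi+2\epsilon$.

By Step 1, the number of cuts in $r=\lceil100k^2\Lambda\rceil$ rounds stochastically dominates a binomial variable with parameters $r$ and $1/2$. By Hoeffding's inequality, it exceeds $r/5\ge20k^2\Lambda$ with probability at least $1-e^{-0.18r}\ge1-e^{-\Lambda}$. In that case the final ellipsoid has smaller volume than this ball, so some point of the ball was removed.

By Step 2, some queried point then has value at most $\min\phi+2\epsilon+16\sqrt k\,\epsilon/\lambda$. Selecting the smallest answer loses at most a further $2\epsilon$. The total error is $O(k^4\Lambda\epsilon)$. ∎

### Lemma V.2

Taking $y=u$ in the definition of $\Phi$ shows that the expression minimized in (5) is at least $h(u)$.

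Let $g$ be a supergradient of $h$ at $u$. If $g\ne0$, then $-1\le h(u-g/\|g\|)\le h(u)-\|g\|$. So $\|g\|\le2$, and $w:=u-g\in3B_m$. The concave function $H_w$ has the supergradient $w+g-u=0$ at $u$. Hence $\Phi(w)=H_w(u)$, which proves (5).

The lower bound in (6) is clear. For the upper bound, let $y^\star$ maximize $H_v$ on $B_m$. Since $H_v$ is $1$-strongly concave,
$$H_v(y)\le\Phi(v)-\tfrac12\|y-y^\star\|^2\quad\text{for all }y\in B_m.$$
In particular, $\|y_v-y^\star\|\le\sqrt{2\epsilon}$. With $r:=\|w-v\|$, every $y\in B_m$ satisfies
$$\begin{aligned}H_w(y)-H_w(y_v)&=H_v(y)-H_v(y_v)+\langle w-v,y-y_v\rangle\\&\le\epsilon-\tfrac12\|y-y^\star\|^2+r\|y-y^\star\|+r\sqrt{2\epsilon}\\&\le\epsilon+\tfrac12r^2+r\sqrt{2\epsilon}\le2\epsilon+r^2.\end{aligned}$$
Maximizing over $y$ gives (6). ∎

### Theorem V.1

Only Steps 1 and 3 evaluate $f$, at most $q^m(c_1\Lambda+1)+Q$ times in total. There are $q^m+n'\le2N$ calls of the Ellipsoid Algorithm. This gives both counts.

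In Step 1, use $U=5\sqrt m$ and $\epsilon=0$. Outside an event of probability $q^me^{-\Lambda}$, each $y_v$ is optimal up to $\epsilon_0:=5\sqrt m\,c_1\Lambda e^{-\Lambda}$. Every $w\in3B_m$ is within $3\sqrt m/q$ of a center. By (6), the answers in Step 2 then have error at most $\epsilon_1:=2\epsilon_0+9m/q^2$.

The function minimized in (5) is convex and bounded by $8$ in absolute value. In Step 2, use $U=8$ and $\epsilon=\epsilon_1$. Outside a further event of probability $n'e^{-\Lambda}$,
$$\max_k|\hat h_k-h(u_k)|\le\epsilon_2:=\epsilon_1+c_1\Lambda(\epsilon_1+8e^{-\Lambda}).$$
We have $q\ge Q^{1/m}/2$ and $e^{-\Lambda}\le N^{-3}\le Q^{-2/m}$. Thus $\sqrt2\,V\epsilon_2\le\delta$ for a suitable $c_2$.

The sample standard deviation is a seminorm bounded by $\sqrt2$ times the maximum norm. So the error of $\hat S$ is at most $\delta$.

Given Steps 1 and 2, the $Q$ sampled residuals are iid in $[-\epsilon_2,\epsilon_2]$, with mean $\frac1{n'}\sum_k(h(u_k)-\hat h_k)$. By Hoeffding's inequality, the error of $\hat\mu$ is at most $V\epsilon_2\sqrt{2\Lambda/Q}\le\eta$, except with probability $2e^{-\Lambda}$. ∎

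### Lemma VI.1

The convex function $f(\cdot,z)$ is bounded in absolute value by $K(1+\|z\|)^p$ on $2X$. Hence, for $x,x'\in X$ and $\rho:=\|x-x'\|/M$,
$$|f(x,z)-f(x',z)|\le2K(1+\|z\|)^p\rho.$$
At $z=z_k$, this difference has variance at most $C\rho^2$ and absolute value at most $C\Lambda^{p/a}\rho$.

Choose nested sets $X_0\subseteq X_1\subseteq\cdots$, where $X_l$ is a maximal $2^{-l}M$-separated subset of $X$. A comparison of volumes gives $|X_l|\le(3\cdot2^l)^d$. Apply Theorem II.1 with $y=C(l+1)\ell$, for each $l$, each $i$ and each pair of points in $X_l$. Since $I\le2\ell$ and $\ell\ge1$, the total failure probability is at most
$$\sum_{l\ge0}2I(3\cdot2^l)^{2d}e^{-C(l+1)\ell}\le e^{-\ell}$$
for a large enough $C$. Outside this event,
$$|\Delta_i(x)-\Delta_i(x')|\le C(l+1)r_i\|x-x'\|/M\quad\text{for all }x,x'\in X_l.\tag{13}$$

For arbitrary $x\ne x'$ in $X$, choose $l\ge0$ with $2^{-l}<\rho\le2^{1-l}$. Let $\pi_k$ map each point to a nearest point of $X_k$. Apply (13) to the pair $(\pi_lx,\pi_lx')$, and to the pairs $(\pi_kx,\pi_{k+1}x)$ and $(\pi_kx',\pi_{k+1}x')$ for $k\ge l$. By continuity of $\Delta_i$,
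$$|\Delta_i(x)-\Delta_i(x')|\le Cr_i\sum_{k\ge l}(k+2)2^{-k}\le Cr_i(l+1)2^{-l}\le Cr_i\sqrt\rho.$$
∎

### Theorem VI.1

The case $Q=0$ is trivial, so let $Q\ge1$. The counts follow from Section VI and Theorem V.1.

*Step 1) Validity.* Each call of the C-Avg Algorithm uses at least one evaluation, so there are at most $N$ calls. Each uses fresh random choices. All of them are therefore accurate, except with probability $N(2N+2)e^{-\Lambda}$.

To apply Lemma V.1 to the computation of $x^{(i)}$, compare it with an execution in which every inaccurate answer is replaced by the exact value. The two executions agree when all calls are accurate. So, except with a further probability $Ie^{-\Lambda}$,
$$\hat F_i(x^{(i)})\le\min_X\hat F_i+c_1\Lambda(\eta+Ve^{-\Lambda})\quad\text{for all }i.\tag{14}$$

Each $x^{(i)}$ uses only blocks $0,\dots,i-1$, so Lemma IV.2 applies. Including its exceptional event, the total failure probability is at most
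$$2e^{-\ell}+(2N^2+5N)e^{-\Lambda}\le3e^{-\ell}.$$
This proves the first claim. Under Assumption III.3, we also impose the event of Lemma VI.1, which raises the total to $4e^{-\ell}=\alpha$. The rest of the proof takes place on the intersection of these events. The constants in $\mathcal E$ may grow from line to line.

*Step 2) Quality of the decisions.* Since $s\ge2$ and $I\ge2$, we have $Is\ge N/3$ and $s-1\ge N/(12\ell)$. Also $Q\ge T/(2c_3\Lambda^3)$. By Lemma IV.1 and (7), the quantities $\Lambda\eta$, $\Lambda Ve^{-\Lambda}$, $\tau$ and $\Lambda^{p/a}\ell/s$ are all at most $\mathcal E$.

Let $x^\star$ be the point of $X^\star$ nearest to $x^{(i)}$. Lemmas IV.1 and VI.1 and (14) give
$$\begin{aligned}F(x^{(i)})-J^\star&\le\hat F_i(x^{(i)})-\hat F_i(x^\star)+|\Delta_i(x^{(i)})-\Delta_i(x^\star)|+C/N\\&\le C\sqrt{\bar\rho\,\ell/(is)}+\mathcal E.\end{aligned}$$
Since $\bar\rho\le2$, this proves (9). Using $\sum_{i\le I}i^{-1/2}\le2\sqrt I$, we also get
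$$\frac1I\sum_iF_R(x^{(i)})-J^\star\le C\sqrt{\bar\rho\,\ell/N}+\mathcal E.\tag{15}$$

*Step 3) Size of the margin.* Let $\kappa':=2\kappa+C/N$. Then $\kappa'\le C\Lambda^c(T^{-2/m}+N^{-1/2})$. As $1\le T\le N$, it follows that $\kappa'\le C\Lambda^c$ and $\kappa'/\sqrt N\le\mathcal E$.

Lemmas IV.1 and IV.2 give $\hat t\le\ell(\bar\sigma+\kappa')+1$. Since $\bar\sigma\le C$, we have $\hat t+1\le C\ell(1+\kappa')$. Thus $y_{\hat t}\le y'+2\kappa'$, where $y':=\ell+2\log(C\ell)\ge1$, and so $\sqrt{y_{\hat t}}\le\sqrt{y'}+\kappa'$. Therefore
$$\begin{aligned}W_{\hat t}&\le\Big(\bar\sigma+\frac1\ell+\kappa'\Big)\big(\sqrt{y'}+\kappa'\big)\sqrt{\frac2{Is}}+\frac{2V(y'+2\kappa')}{Is}\\&\le\Big(\bar\sigma+\frac1\ell\Big)\sqrt{\frac{2y'}{Is}}+\mathcal E.\end{aligned}$$
Substituting this and (15) into Lemma IV.2 gives the first inequality in (8). The second follows from $\bar\sigma\le C$, $\bar\rho\le2$ and $y'\le C\ell$. ∎

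### Theorem VII.1

*Step 1) The schedule.* The recursion gives $n_{j+1}\le2n_j$, $n_{j+1}/n_j\to1$, and
$$\frac{j-1}{2\log(j+2)}\le\log n_j\le j\log2.$$
Hence $j\le C\log^2(en_j)$ and $\log\log n_j\sim\log j$. Let $\ell_j$, $\Lambda_j$ and $\mathcal E_j$ be the quantities of run $j$. Then $\Lambda_j\le CL_{n_j}$ and, for fixed $\beta$, $\ell_j\sim\log\log n_j$.

The budget $T_j$ is the sum of (1) over the periods of run $j$, and $T_j\le n_{j+1}-n_j\le n_j$. So every run is admissible and (1) is respected. Since $n_j\le(n_{j+1}-n_j)\log(j+2)$, the runs started by time $n$ perform
$$O\Big(L_n^3\sum_{j:\,n_j\le n}n_j\Big)=O(nL_n^4)$$
other operations.

*Step 2) Validity.* Since $\sum_{k\ge2}1/(k\log^2k)<3$, we have $\sum_j\alpha_j\le\beta$. Part 1 follows from Theorem VI.1, the union bound and the Borel–Cantelli lemma.

*Step 3) The finite-time bound.* Let $n_{j+1}\le n<n_{j+2}$, so that $n/4\le n_j\le n$. Concavity of $t\mapsto t^\gamma$ gives
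$$T_j\ge\gamma n_{j+1}^{\gamma-1}(n_{j+1}-n_j)-1\ge\frac{\gamma n_j^\gamma}{2\log(j+2)}-1.$$
Suppose that $n^\gamma\ge CL_n^c$ with large enough constants. Then $n\ge16$, $T_j\ge n^\gamma/(CL_n)$ and $Q\ge1$. Moreover,
$$\ell_j\le C\big(\log\log n+\log(1/\beta)\big),\qquad\mathcal E_j\le CL_n^c\big(n^{-\gamma(1/2+2/m)}+n^{-1}\big).\tag{16}$$
After a further increase of the exponent in the condition on $n$, the term $L_n^c/n$ in (16) is at most $n^{-1/2}$. Now (8) and the union bound over runs give (10).

*Step 4) The asymptotic bound.* If $\gamma>m/(m+4)$, then $\gamma(1/2+2/m)>1/2$, so $\mathcal E_j=o(n_j^{-1/2})$. By the Borel–Cantelli lemma, almost surely (8) and (9) hold in all but finitely many runs.

On this event, (9) shows that $\max_iF(x^{(i)})\to J^\star$ as $j\to\infty$. Since $X$ is compact and $F$ and $\sigma$ are continuous, we get $\bar\rho\to0$ and $\limsup\bar\sigma\le\sigma_\star$. Also $I\to\infty$ and $I/n_j\to0$, so $Is/n_j\to1$. By (8), the certificate of run $j$ satisfies
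$$J-J^\star\le(2\sigma_\star+o(1))\sqrt{2\ell_j/n_j}.$$
It is posted for $n_{j+1}\le n<n_{j+2}$. Since $n_{j+2}/n_j\to1$ and $\ell_j\sim\log\log n_j$, this proves (11). ∎

### Theorem VIII.1

*Step 1) The costs.* Fix a smooth nonzero function $\varphi$ with compact support in $(0,1)^m$, such that $0\le\varphi\le1$ and $\|\nabla^2\varphi\|_{\rm op}\le1$. Let $q:=\lceil(901T)^{1/m}\rceil$. For signs $\varsigma_\nu\in\{\pm1\}$, indexed by $\nu\in\{0,\dots,q-1\}^m$, put
$$g(z):=q^{-2}\sum_\nu\varsigma_\nu\,\varphi(qz-\nu).$$
The supports are disjoint, so $|g|\le1$ and $\|\nabla^2g\|_{\rm op}\le1$.

Let $\chi$ be the odd function equal to $t$ on $[0,1]$, to $t-(t-1)^2/2$ on $[1,2]$, and to $3/2$ on $[2,\infty)$. Define
$$f(x,z):=\chi(t)g(z)+(|t|-1)_+^2-\|z\|^2,\qquad t:=\langle x,e_1\rangle.$$
This function is continuously differentiable. Its second derivative in $t$ is $0$ for $|t|<1$, and at least $1$ almost everywhere else. Its Hessian in $z$ has eigenvalues in $[-7/2,-1/2]$. For $\|x\|\le4\sqrt d$, we have $|f|\le3/2+16d+\|z\|^2$. So the stated assumptions hold.

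Let $\bar g:=\mathbb Eg(\xi)=q^{-2-m}\big(\int\varphi\big)\sum_\nu\varsigma_\nu$ and $\hat t:=\langle\hat x,e_1\rangle$. Comparing $\hat x$ with $-\operatorname{sgn}(\bar g)e_1$ shows that
$$\bar g\,\hat t\ge0\quad\Longrightarrow\quad F(\hat x)-J^\star\ge|\bar g|.\tag{17}$$

*Step 2) The unseen signs.* Choose the signs independently and uniformly. Each query depends on at most one sign, which we reveal to the algorithm. At the end, reveal further signs until exactly $T$ are known.

The sum $S'$ of the revealed signs is distributed as a sum of $T$ independent signs. By Chebyshev's inequality, $|S'|\le4\sqrt T$ with probability at least $15/16$.

Given the revealed signs and $\hat x$, the sum $S''$ of the others is a sum of $r\ge900T$ independent signs. Its possible values are spaced by $2$, and each has probability at most $r^{-1/2}$. Thus $|S''|<5\sqrt T$ has conditional probability at most $6\sqrt{T/r}\le1/5$. By symmetry, with conditional probability at least $2/5$ we have both $|S''|\ge5\sqrt T$ and $S''\hat t\ge0$.

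So, with probability at least $3/8$, the premise of (17) holds and
$$|\bar g|\ge q^{-2-m}\sqrt T\int\varphi\ge c_0T^{-1/2-2/m}.$$
The same probability bound holds for at least one fixed choice of signs. ∎

### Theorem VIII.2

We first show that every sequence of real-valued estimators $\hat\theta_n$ satisfies
$$\limsup_{n\to\infty}|\hat\theta_n-\theta|/\omega_n\ge1\quad\text{almost surely, for almost every }\theta.\tag{18}$$

Give $\theta$ a standard Gaussian prior. Let $\mathcal G_n$ be generated by $\xi_1,\dots,\xi_n$ and the algorithm's random choices, and put $\bar\theta_n:=\mathbb E[\theta\mid\mathcal G_n]$. Then $\theta-\bar\theta_n$ is centered Gaussian with variance $1/(n+1)$.

Fix an integer $r\ge2$ and set $N_k:=r^k-1$. The increment $\bar\theta_{N_{k+1}}-\bar\theta_{N_k}$ is independent of $\mathcal G_{N_k}$, and it is centered Gaussian with variance $r^{-k}(1-1/r)$. Let $\varsigma_k\in\{\pm1\}$ be the sign of $\bar\theta_{N_k}-\hat\theta_{N_k}$, with $\varsigma_k=1$ in case of a tie. Since $\varsigma_k$ is $\mathcal G_{N_k}$-measurable, the variables
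$$Z_k:=\varsigma_k\big(\bar\theta_{N_{k+1}}-\bar\theta_{N_k}\big)$$
are independent and have the same Gaussian laws as the increments. Moreover,
$$|\theta-\hat\theta_{N_k}|\ge\varsigma_k(\theta-\hat\theta_{N_k})\ge Z_k-|\theta-\bar\theta_{N_{k+1}}|.$$

We have $\omega_{N_k}\sim r^{-k/2}\sqrt{2\log k}$. Gaussian tail bounds and the two Borel–Cantelli lemmas give, almost surely,
$$\limsup_k\frac{Z_k}{\omega_{N_k}}=\sqrt{1-1/r},\qquad\limsup_k\frac{|\theta-\bar\theta_{N_{k+1}}|}{\omega_{N_k}}\le r^{-1/2}.$$
Letting $r\to\infty$ and applying Fubini's theorem proves (18).

Now fix a rational $\lambda\in(0,1)$. Put $\hat\theta_n:=J_n/\sigma-\lambda\omega_n$ when $J_n$ is finite, and $\hat\theta_n:=0$ otherwise. Consider the event on which $J_n\ge J^\star$ for all $n$ and $\limsup_n(J_n-J^\star)/\omega_n\le2\lambda\sigma$. On this event, $\limsup_n|\hat\theta_n-\theta|/\omega_n\le\lambda<1$. By (18), the event is null for almost every $\theta$, and so is the union of these events over rational $\lambda$. By (2), $J_n\ge J^\star$ for all $n$ with probability at least $1-\beta$. The claim follows. ∎
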